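# On Rate-Adaptive Links under Jamming When the Packet Boundaries Are Hidden

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the game of Firouzbakht, Noubir and Salehi, a jammer that redraws its power for every packet can hold a rate-adaptive AWGN link at its lowest rate while averaging less than half of its peak power. We ask how much of this advantage survives if the jammer does not know where packets begin and end. Packets remain all-or-nothing, but the transmitter secretly gives each one a length between 1 and $D$ slots and learns whether it arrived. The jammer observes neither packets nor feedback, and has peak power $J_{\max}$ and expected average power $J_{\rm ave}$. Let $Z(J)>0$ be the rate supported under jamming power $J$, with $Z\in C^2$ and $Z'<0<Z''$. For fixed $0<J_{\rm ave}<J_{\max}$ and $D\to\infty$, we show that the best guaranteed long-run throughput is
$$Z-(1+o(1))\,|Z'|\sqrt{\frac{2Z}{\pi Z''\ln D}},$$
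evaluated at $J_{\rm ave}$. A jamming threshold below $J_{\max}$ exists for every $D$, and its distance from $J_{\max}$ is asymptotic to $Z(J_{\max})/(|Z'(J_{\max})|\ln D)$. Both constants are unchanged if the transmitter learns all past jamming powers. For affine $Z$, the throughput deficit has order $(\ln D)^{-1/3}$.

## I. Introduction

Wireless links cope with changing interference by adapting their rate, and a jammer can turn this mechanism against them. Firouzbakht, Noubir and Salehi [1], [2] measured the effect with a constrained zero-sum game, later extended to bimatrix games [3]. They identified two phenomena. The first is a *randomization gain*: random jamming power does more harm than constant power with the same mean. The second is a *jamming threshold* $J_{\rm TH}<J_{\max}$, above which the link performs as if it were always jammed at peak power. On an AWGN link with finely spaced power levels, $J_{\rm TH}<J_{\max}/2$.

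That jammer knows the packet clock. On a saturated link with encrypted framing it need not, and it then faces a dilemma. Slow changes in its power can be tracked from acknowledgments, while fast changes are averaged out by the code. The secret packet length decides which changes count as slow.

Several lines of work are related. Hopping between packet sizes was proposed as a defense in [4]. Rateless schemes with feedback adapt to arbitrary interference [5], [6], but they fix the rate after experiencing the channel, which the packets of [1] cannot do.

The closest mathematics is *selective prediction*. Drucker [7] showed that a forecaster who picks a random window can predict the window average of a bounded adversarial sequence of length $D$ with squared error $O(1/\ln D)$. Qiao and Valiant [8] proved a matching lower bound; see also [9]. We borrow two of their ideas: variance telescopes across time scales, and a hard sequence must fluctuate at every scale. Those results concern a single prediction with a symmetric loss and full observation, and they determine the error up to a constant factor. Here the windows must tile the time axis, an overestimate forfeits the packet, only acknowledgments are observed, and the adversary has a budget.

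Paes Leme et al. [10] treat all-or-nothing payoffs with binary feedback, assuming that the target moves at most $\epsilon$ per step. Their loss $\tilde\Theta(\epsilon^{2/3})$ for martingale targets anticipates the exponent in our affine case. We assume no bound on the jammer's speed.

Our contributions, all for a jammer that observes neither packets nor feedback, are as follows:

- We prove that a threshold exists for every maximum packet length $D$, and we find its distance from $J_{\max}$ as $D\to\infty$, with the exact constant.
- For $Z''>0$ and a fixed interior budget, we show that the jammer's benefit from randomization decays as $1/\sqrt{\ln D}$, again with the exact constant.
- We show that acknowledgments alone attain both constants, and that knowledge of all past jamming powers does not improve them.
- For affine $Z$, we show that the decay has order $(\ln D)^{-1/3}$.

Sections II and III describe the system and the game. Section IV establishes the threshold and states an inequality for jamming pulses. Section V derives matching strategies for the two players. Section VI treats two special cases, and Section VII concludes.

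## II. System Model and Problem Statement

### A. The Channel Model

Time is divided into slots $t=1,\dots,T$. Under jamming power $J_t\in[0,J_{\max}]$, slot $t$ supports the rate $u_t=Z(J_t)$. Throughout, $Z$ is positive and $C^2$ on $[0,J_{\max}]$, with $Z'<0$ and $Z''\ge0$.

A packet occupies consecutive slots. It is delivered if its rate is at most the average of $u_t$ over those slots, and is otherwise lost entirely. This is the usual mutual information criterion for a code interleaved across long slots. For one-slot packets it is the criterion of [1].

### B. The Transmitter Model

Packets are sent back to back, without overhead. At the start of each packet, the transmitter commits to a length $\ell\in\{1,\dots,D\}$ and a rate $r\ge0$. It may use secret randomness. At the end of the packet it learns, without error, whether the packet was delivered.

### C. The Jammer Model

The jammer knows the transmitter's strategy. It chooses a random sequence $(J_t)$, independent of the transmitter's randomness, with $\mathbb E\sum_tJ_t\le TJ_{\rm ave}$. Arbitrary dependence across slots is allowed.

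**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $a,\ z$ | $J_{\rm ave}$ and $Z(J_{\rm ave})$ |
| $Z_{\min},\ Z_{\max}$ | $Z(J_{\max})$ and $Z(0)$ |
| $L,\ H_D$ | $\ln D$ and $\sum_{\ell\le D}1/\ell$ |
| $o(\cdot),\ O(\cdot),\ \sim$ | as $D\to\infty$, with the other parameters fixed |

## III. Game Model

### A. The Strategy Sets and the Payoff

The payoff $U_T$ is the expected sum of $r\ell$ over delivered packets, divided by $T$. Let $\mathbf X$ be the set of transmitter strategies above and $\mathbf Y_a$ the set of jammer strategies. Let $\mathbf X^+\supset\mathbf X$ consist of the *informed* strategies, which may also use all earlier values $J_t$. Define
$$\underline V_D(a)=\liminf_{T\to\infty}\sup_{\mathbf X}\inf_{\mathbf Y_a}U_T,\qquad \overline V_D(a)=\limsup_{T\to\infty}\inf_{\mathbf Y_a}\sup_{\mathbf X^+}U_T .$$
Both are nonincreasing in $a$, and $Z_{\min}\le\underline V_D\le\overline V_D\le z$. A statement about $V_D$ is asserted for both. The same convention applies to the threshold
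$$J_{\rm TH}(D)=\inf\{a:V_D(a)=Z_{\min}\}.$$

Secrecy and feedback are both needed for long packets to help. A jammer that sees the boundaries can sample a mixed strategy of [1] afresh for each packet. Against a transmitter without feedback, it can sample once and hold that power.

It is convenient to describe a jammer by a stationary continuous-time process $u(t)\in[Z_{\min},Z_{\max}]$. The jammer then plays $J_t=Z^{-1}\big(\int_{t-1}^tu\big)$. Packet averages are unchanged, and since $Z^{-1}$ is convex, the average power is at most $\mathbb EZ^{-1}(u(0))$.

### B. The Utility Function and the Cost of Fluctuation

Suppose that $Z''>0$ on $[0,J_{\max}]$ and $0<a<J_{\max}$. Define
$$\Psi(u)=u-z+|Z'(a)|\,\big(Z^{-1}(u)-a\big).\tag{1}$$
This is the height of the graph of $Z$ above its tangent at $a$. It measures the rate that the jammer concedes by departing from constant power. We have $\Psi(z)=\Psi'(z)=0$, and $\Psi''\ge2\kappa_0$ for some $\kappa_0>0$. Put
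$$\kappa=\frac{\Psi''(z)}2=\frac{Z''(a)}{2Z'(a)^2},\qquad \delta=\sqrt{\frac z{\pi\kappa L}}.\tag{2}$$
We will show that $z-V_D(a)\sim\delta$.

## IV. Game Characterization

### A. Existence of a Jamming Threshold

**Theorem 1.** *For every $D$ and every $J_0\in[0,J_{\max})$,*
$$J_{\rm TH}(D)\le J_{\max}-\frac{J_{\max}-J_0}{1+\big(Z(J_0)/Z_{\min}-1\big)H_D}.\tag{3}$$

*Proof.* Let $\beta=Z(J_0)-Z_{\min}$. The jammer runs a stationary alternating renewal process. *Relief periods* use power $J_0$ and are exponential with mean $Z_{\min}/\beta$. *Blackouts* use power $J_{\max}$ and have duration $Y\in\{1,\dots,D\}$, where $\Pr[Y\ge\ell]=1/\ell$ for $\ell\le D$. Since $\mathbb EY=H_D$, the average power is at most the right side of (3).

Consider a packet of length $\ell$ and rate $Z_{\min}+\eta/\ell$, with $\eta>0$. To be delivered, it must contain relief time $\eta/\beta$. On a clock that runs only during relief, blackouts of duration at least $\ell$ arrive as a Poisson process of rate $\beta/(Z_{\min}\ell)$, independently of the past. If one arrives before the required relief has accumulated, the packet is lost. Its conditional expected payoff is therefore at most
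$$(Z_{\min}\ell+\eta)\exp\!\big(-\eta/(Z_{\min}\ell)\big)\le Z_{\min}\ell .$$
The bound $Z_{\min}\ell$ is trivial for lower rates. Summing over packets gives $\overline V_D=Z_{\min}$. ∎

### B. The Most Efficient Pulse

The next inequality compares the damage that a pulse causes across all packet lengths with its energy. It is the source of the constant $\pi$. Other sharp logarithmic inequalities for the averaging operator appear in [11], and we claim no priority for the inequality itself.

**Lemma 1.** *Let $w\ge0$ belong to $L^2(0,\infty)$, and let $W(\tau)=\int_0^\tau w$. For every $x>0$,*
$$\int_0^\infty\ln^+\frac{W(\tau)}{x\tau}\,d\tau\le\frac1{\pi x^2}\int_0^\infty w^2.\tag{4}$$
*Let $w_*(\tau)=\sqrt\pi\,\mathrm{erfc}^{-1}(\tau)$ on $(0,1)$ and $w_*=0$ elsewhere, with primitive $W_*$. Every positive power of $w_*$ is integrable, and*
$$\int w_*=1,\qquad\int w_*^2=\frac\pi2,\qquad\int_0^1\ln\frac{W_*(\tau)}\tau\,d\tau=\frac12.\tag{5}$$

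*Proof.* See Appendix A. ∎

## V. Game Analysis

We first treat a fixed average power, and then average powers near the threshold.

### A. Asymptotically Optimal Strategies for Fixed $J_{\rm ave}$

In this subsection $Z''>0$, $0<a<J_{\max}$, and $\varepsilon>0$ is small and fixed.

#### 1) The jammer's strategy

We use a scale-invariant field of Poisson pulses, a construction familiar from multifractal models [12]. Let the points $(s,\sigma)$, representing onset and duration, have intensity $\rho\,ds\,d\sigma/\sigma^2$ on $\mathbb R\times[1/L,DL]$. Define the centered process
$$X(t)=\sum_{(s,\sigma)}w_*\Big(\frac{t-s}\sigma\Big)-\rho\ln(DL^2).\tag{6}$$
For $j\ge2$, its $j$th cumulant is $\rho\ln(DL^2)\int w_*^j$. Take
$$\rho=\delta/z,\qquad b=z+(\tfrac12+\varepsilon)\delta,\qquad\tilde u=b-\delta X,$$
and let $u$ be $\tilde u$ clipped to $[Z_{\min},Z_{\max}]$.

*The power constraint.* For $j\ge2$, the $j$th cumulant of $\tilde u$ is $O(\delta^{j-1})$. By (2) and (5),
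$$\mathbb E(\tilde u-z)^2\sim\frac\delta{2\kappa},\qquad\mathbb E(\tilde u-z)^6=O(\delta^3).$$
Let $h=(|\tilde u-z|-\varepsilon)_+$. Then $|u-\tilde u|\le h$ and $\mathbb Eh=O(\delta^3)$, so $\mathbb Eu=b+O(\delta^3)$. Taylor expansion at $z$, with the sixth moment controlling the tails, gives $\mathbb E\Psi(u)\le\delta/2+o(\delta)$. By (1), $\mathbb EZ^{-1}(u)<a$ for large $D$.

*The unpredictable part of a packet.* Consider a packet on $[t,t+\ell]$. Let $\mathcal F$ be generated by the transmitter's randomness and all points with $s\le t$. It contains everything an informed transmitter knows.

The packet average of $\tilde u$ is $m-\delta\zeta$. Here $m$ is its conditional mean given $\mathcal F$, and $\zeta$ is a compensated Poisson sum over the points with $t<s<t+\ell$. Put $\tau=(t+\ell-s)/\sigma$. These points have intensity $\rho\,d\tau\,d\sigma/\sigma$ on $\{\sigma\tau<\ell,\ 1/L\le\sigma\le DL\}$, and each contributes $\sigma W_*(\tau)/\ell$ to the sum. Hardy's inequality $\int(W/\tau)^2\le4\int w^2$ gives
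$$\operatorname{Var}\zeta\le\frac\rho2\int_0^\infty\frac{W_*(\tau)^2}{\tau^2}\,d\tau\le\pi\rho.\tag{7}$$

A contribution exceeds $y$ when $y\ell/W_*(\tau)<\sigma<\ell/\tau$. For $y\in[\varepsilon,2]$, $\tau\in[1/L,1]$ and large $D$, this range lies within $[1/L,DL]$. By (5), the total intensity of such points is at least
$$\rho\int_{1/L}^1\ln\frac{W_*(\tau)}{y\tau}\,d\tau=\rho\big(\tfrac12-\ln y-o(1)\big)\ge\rho\big(\tfrac32-y-o(1)\big).$$
By (7), their intensity and their compensator are both $O(\rho)$. The compensated sum of the other points is independent of them and tends to zero in probability. Taking $y=x+2\varepsilon$, we obtain, for large $D$ and all $\ell$,
$$\Pr[\zeta>x]\ge\rho\big(\tfrac32-x-3\varepsilon\big),\qquad-\varepsilon\le x\le\tfrac32.\tag{8}$$

*The payoff.* We may assume $r\le Z_{\max}$. Write $r=m+\varepsilon\delta-\delta x$, and let $\bar h$ be the packet average of $h$. Delivery requires $\zeta\le x$ or $\bar h>\varepsilon\delta$. The second event has conditional probability at most $\mathbb E[\bar h\mid\mathcal F]/(\varepsilon\delta)$.

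If $m\ge z-2\varepsilon$, then
$$r\Pr[\zeta\le x]\le m-(\tfrac32-C\varepsilon)\delta,$$
with $C$ independent of $\varepsilon$. There are three cases:

- For $x>3/2$, the rate $r$ itself satisfies the bound.
- For $-\varepsilon\le x\le3/2$, use (8), $r\ge z-3\varepsilon$ and $z\rho=\delta$.
- For $x<-\varepsilon$, the left side is $O(\rho)$ by (7) and Chebyshev's inequality.

If instead $m<z-2\varepsilon$, then $\mathbb E[\bar h\mid\mathcal F]\ge z-\varepsilon-m>\varepsilon$. A constant multiple of this quantity exceeds $Z_{\max}-m+2\delta$.

Thus, in every case, the conditional expected payoff per slot is at most
$$m-(\tfrac32-C\varepsilon)\delta+C_\varepsilon\delta^{-1}\,\mathbb E[\bar h\mid\mathcal F].$$
Multiply by $\ell$ and sum over packets. Each packet's start and length are known when it begins. Hence the terms $\ell m$ have expected sum $bT$, and the terms $\ell\,\mathbb E[\bar h\mid\mathcal F]$ have expected sum $O(\delta^3)T$. It follows that $\overline V_D\le b-(\frac32-C\varepsilon)\delta+O(\delta^2)$. Since $\varepsilon$ is arbitrary, we have proved the following.

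**Lemma 2.** *If $Z''>0$ and $0<a<J_{\max}$, then $\overline V_D(a)\le z-(1-o(1))\delta$.*

#### 2) The transmitter's strategy

Define the *loss* of a packet as the sum of the supported rates over its span, minus its payoff. We first place one packet in a frame, and then nest frames of many sizes.

*One frame.* For an integer $k\ge2$, put
$$B=2^k,\qquad S=k^2B,\qquad\Lambda=(k^2+k+1)B,\qquad Q=\sum_{q=k}^B\frac1q .$$
As $k\to\infty$, we have $S/\Lambda\to1$ and $Q/\ln\Lambda\to1$. Fix $k$ so that
$$(1+2/k)^4\,\frac{\Lambda\ln\Lambda}{SQ}<1+\varepsilon.\tag{9}$$

A *frame* consists of $\Lambda$ equal *units*, whose average supported rates are $v_1,\dots,v_\Lambda$. The packet covers units $s+1,\dots,s+q$. The offset $s$ is uniform on $\{kB,\dots,kB+S-1\}$. Independently, $q\in\{k,\dots,B\}$ has probability $c/q^2$, where $c$ normalizes. Its mean is $\bar q=cQ$.

The transmitter will have estimates $\hat v_1,\dots,\hat v_s$. Call them *accurate* if every error is at most $\gamma=\delta^{5/4}$. Call them *calm* if $|\hat v_1-z|\le\delta^{1/4}$ and $|\hat v_i-\hat v_1|\le3\gamma$ for all $i\le s$. The rate is
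$$r=\begin{cases}\hat v_1-(1+\varepsilon)\delta&\text{if the estimates are calm,}\\(\hat v_1-\delta^{3/4})_+&\text{otherwise.}\end{cases}$$

**Lemma 3.** *Let $\bar v=\frac1\Lambda\sum v_i$ and $\mathcal E=\frac1\Lambda\sum\Psi(v_i)-\Psi(\bar v)$. Measure time in units. For large $D$, uniformly in $(v_i)$, the expected loss on the event that the estimates are accurate is at most*
$$\bar q\Big[(1+2\varepsilon)\delta+\frac{L\,\mathcal E}{(1+\varepsilon)\ln\Lambda}+o(1)\Psi(\bar v)\Big].\tag{10}$$

*Proof.* See Appendix B. ∎

*The schedule.* Put
$$n=\Big\lfloor\frac L{\ln\Lambda}\Big\rfloor,\qquad g=\lceil L^{1/4}\rceil,\qquad K=\Big\lfloor\frac ng\Big\rfloor-1,\qquad\theta=\frac{(1+\varepsilon/2)\Lambda}{K\bar q}.$$
The strategy is repeated over periods of $\Lambda^n\le D$ slots. A final incomplete period is negligible as $T\to\infty$. Fix one period and the jamming sequence in it.

The blocks of *level* $j$ are the aligned intervals of $\Lambda^j$ slots. Draw $j_0$ uniformly from $\{1,\dots,g\}$, and call the levels $j_0+g,\dots,j_0+Kg$ *active*. Each block of an active level is a frame, whose units are the blocks one level below.

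Process the active levels from the top down, before transmission starts. A frame $F$ is *free* if no packet of a higher level covers it. Let $p(F)$ be the probability of this event, given $j_0$.

- If $p(F)\ge2\theta$ and $F$ is free, then $F$ hosts one packet with probability $\theta/p(F)$, placed as above. Every frame uses independent coins.
- Otherwise $F$ hosts no packet.

Each slot left uncovered at the end becomes a *probe*: a one-slot packet whose rate is uniform on $[0,Z_{\max}]$.

*Probes are rare.* Every frame hosts with probability $\theta$ or $0$. Let $\alpha_i$ be the probability that a hosted packet covers unit $i$. For a slot in unit $i$ of a frame with $p(F)\ge2\theta$, that level reduces the probability of being uncovered by exactly $\theta\alpha_i$. In particular, every slot is a probe with probability at least $\theta$.

If a slot is a probe with probability at least $2\theta$, then all $K$ reductions occurred, so the corresponding values $\alpha_i$ sum to less than $1/\theta$. For a uniformly chosen slot, these $K$ values are independent, lie in $[0,1]$, and have total mean $K\bar q/\Lambda=(1+\varepsilon/2)/\theta$. By Chebyshev's inequality, only a fraction $O(1/K)$ of slots are of this kind. The expected fraction of probes is therefore
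$$2\theta+O(1/K)=O(L^{-3/4})=o(\delta)$$
at most.

*Probes give accurate estimates.* Let $I$ be a unit preceding the packet in a hosting frame of level $j$. Condition on all choices at levels $j$ and above. Each $t\in I$ is then a probe with a known probability $p_t\ge\theta$. Let $A_t$ indicate that $t$ is an acknowledged probe. The importance-weighted estimate
$$\hat v=\frac{Z_{\max}}{|I|}\sum_{t\in I}\frac{A_t}{p_t}$$
is unbiased and is available before the packet starts.

The $\Lambda^{g-1}$ blocks of level $j-g$ in $I$ contribute independently, so $\operatorname{Var}\hat v\le Z_{\max}^2\theta^{-2}\Lambda^{1-g}$. The probability that a packet's estimates are inaccurate thus decays faster than any power of $1/L$.

*Adding the losses.* Let $\psi_j$ be the mean, over blocks of level $j$, of $\Psi$ evaluated at the block's average supported rate. By convexity, $\psi_0\ge\psi_1\ge\dots\ge0$. The mean of $\mathcal E$ over the frames of level $j$ is $\psi_{j-1}-\psi_j$. Each level is active with probability at most $1/g$, so
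$$\mathbb E\sum_{j\text{ active}}(\psi_{j-1}-\psi_j)\le\psi_0/g.\tag{11}$$

The packet of a frame $F$ covers at most $(1+\varepsilon/2)|F|/K$ slots in expectation. We use this bound for the last two terms of (10). For the first term, we use that the packets are disjoint. The expected loss per slot is then at most
$$(1+2\varepsilon)\delta+\Big[\frac{1+\varepsilon/2}{1+\varepsilon}\cdot\frac L{Kg\ln\Lambda}+o(1)\Big]\psi_0+o(\delta).$$
Since $Kg\ln\Lambda\sim L$, this is at most $(1+3\varepsilon)\delta+\psi_0$ for large $D$.

By (1), $u_t-\Psi(u_t)=z-|Z'(a)|(J_t-a)$. The expected payoff per slot in the period is therefore at least
$$z-|Z'(a)|(\bar J-a)-(1+3\varepsilon)\delta,$$
where $\bar J$ is the mean jamming power in the period. Averaging over periods and using the power constraint gives $\underline V_D(a)\ge z-(1+3\varepsilon)\delta$. Together with Lemma 2, this proves our main result.

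**Theorem 2.** *Suppose that $Z''>0$ on $[0,J_{\max}]$, and fix $0<a<J_{\max}$. With acknowledgments alone, or with knowledge of all past jamming powers,*
$$Z(a)-V_D(a)\sim|Z'(a)|\sqrt{\frac{2Z(a)}{\pi Z''(a)\ln D}}\qquad(D\to\infty).$$

Following [1], define the effective jamming power by $Z(J_{\rm eff})=V_D(a)$. The randomization gain is then
$$\frac{J_{\rm eff}}a=1+\frac{1+o(1)}a\sqrt{\frac{2Z(a)}{\pi Z''(a)\ln D}}.$$

### B. Asymptotically Optimal Strategies near the Threshold

Here we need only $Z''\ge0$. For the jammer, take $J_0=J_{\max}-L^{-1/2}$ in Theorem 1. This gives
$$J_{\max}-J_{\rm TH}(D)\ge(1-o(1))\frac{Z_{\min}}{|Z'(J_{\max})|L}.$$

For the transmitter, put $e_t=u_t-Z_{\min}$, $\Delta=Z_{\max}-Z_{\min}$, $\eta=L^2$, and
$$G=\sum_{\ell=1}^D\frac1{Z_{\min}\ell+\eta}\sim\frac L{Z_{\min}}.$$
The transmitter picks a uniform residue modulo $D+1$. In each slot $t\le T-D$ with that residue, it sends a one-slot packet whose rate is uniform on $[Z_{\min},Z_{\max}]$. This packet is acknowledged with probability $e_t/\Delta$.

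After an acknowledgment, the transmitter draws $\ell$ with probability $1/(G(Z_{\min}\ell+\eta))$ and sends a packet of length $\ell$ and rate $Z_{\min}+\eta/\ell$. All other slots carry one-slot packets of rate $Z_{\min}$.

Let $M_t$ count the lengths $\ell\le D$ with $e_{t+1}+\dots+e_{t+\ell}<\eta$. Relative to earning $Z_{\min}$ in every slot, a trial at $t$ has expected gain at least
$$-Z_{\min}+\frac{e_t}\Delta\Big(\eta-\frac{M_t}G\Big).$$
For a fixed endpoint $s$, the indices $t<s$ with $e_{t+1}+\dots+e_s<\eta$ have total $e_t$ at most $\eta+\Delta$. Indeed, the earliest contributes at most $\Delta$, and the others together contribute less than $\eta$. Hence $\sum_te_tM_t\le T(\eta+\Delta)$.

Convexity gives $e_t\ge|Z'(J_{\max})|(J_{\max}-J_t)$. Summing over $t$ and letting $T\to\infty$, we obtain
$$(D+1)\Delta\,\big(\underline V_D(a)-Z_{\min}\big)\ge\eta\,|Z'(J_{\max})|(J_{\max}-a)-Z_{\min}\Delta-\frac{\eta+\Delta}G .$$
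The right side is positive whenever
$$|Z'(J_{\max})|(J_{\max}-a)>\frac{Z_{\min}\Delta}\eta+\frac{1+\Delta/\eta}G\sim\frac{Z_{\min}}L .$$
The two players' bounds match, which gives the following.

**Theorem 3.** *For every $Z$ as in Section II, with acknowledgments alone or with knowledge of all past jamming powers,*
$$J_{\max}-J_{\rm TH}(D)\sim\frac{Z(J_{\max})}{|Z'(J_{\max})|\ln D}\qquad(D\to\infty).$$

## VI. Special Cases

### A. Special Case I: AWGN Capacity as the Utility Function

Let $Z(J)=\frac12\ln\big(1+\frac P{N+J}\big)$, with transmit power $P>0$ and noise power $N>0$. Put $\Gamma=P/(N+a)$ and $\Gamma_0=P/(N+J_{\max})$. For $0<a<J_{\max}$, Theorems 2 and 3 give
$$Z(a)-V_D(a)\sim\sqrt{\frac{\Gamma\ln(1+\Gamma)}{2\pi(2+\Gamma)\ln D}},$$
$$J_{\max}-J_{\rm TH}(D)\sim\frac{(N+J_{\max})(1+1/\Gamma_0)\ln(1+\Gamma_0)}{\ln D}.$$
With visible boundaries, the jammer forces the lowest rate using less than half of its peak power [1]. With hidden boundaries, the required fraction tends to one.

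### B. Special Case II: An Affine Utility Function

Let $Z$ be affine, as when the jammer erases a fraction of the symbols proportional to its power. Fluctuation is now free, and the power constraint says only that the mean supported rate is at least $z$. Put $d=L^{-1/3}$.

*The transmitter.* Use the schedule of Section V with $k=2$ and $\varepsilon=1$, and always choose the rate $(\hat v_1-2d)_+$. The estimate is within $d$ of $v_1$, except with negligible probability.

Let $\omega=\max v_i-\min v_i$. If $\omega\le d$, the packet is delivered and loses at most $4d$ per slot. Otherwise it loses at most $Z_{\max}\omega^2/d^2$ per slot. Replace $\Psi(u)$ by $u^2$, so that $\omega^2\le2\Lambda\mathcal E$ and $\psi_0\le Z_{\max}^2$. By (11), the total loss per slot, including probes, is
$$O\big(d+1/(Ld^2)+L^{-3/4}\big)=O(d).$$

*The jammer.* Use (6) with $\rho=c_0d$. Let $u$ be $\tilde u=b-dX$ clipped to $[Z_{\min},Z_{\max}]$, with $b$ chosen so that $\mathbb Eu=z$. Fix a closed interval $\mathcal I\subset(Z_{\min},Z_{\max})$ with $z$ in its interior. The variance of $dX$ tends to $\pi c_0/2$, and clipping is 1-Lipschitz. For a small constant $c_0$, therefore, $b$ is close to $z$ and $\Pr[\tilde u\notin\mathcal I]\le1/8$.

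Call a packet *typical* if, given $\mathcal F$, there is probability at least $1/2$ that $\tilde u\in\mathcal I$ during at least half of it. For any other packet, $\tilde u$ spends at least a quarter of the packet outside $\mathcal I$ in conditional expectation. Typical packets thus cover at least half of the time in expectation.

Condition on $\mathcal F$ for a typical packet of length $\ell$. Let $\bar u$ be its average supported rate, and let $m$ now denote the conditional mean of $\bar u$. The Poincaré inequality [13, Ch. 18] states that a square-integrable function $f$ of a Poisson process $\Pi$ with intensity $\nu$ satisfies
$$\operatorname{Var}f\le\int\mathbb E\big(f(\Pi\cup\{y\})-f(\Pi)\big)^2\nu(dy).$$
The computation in (7) then gives $\operatorname{Var}\bar u\le\pi\rho d^2$.

Call a point *special* if its onset lies in the first quarter of the packet and $\sigma\in[2\ell,4\ell]$. Special points have total intensity $\rho/16$. Each has height at least $w_*(1/2)$ on the last three quarters of the packet. Let $c_1=w_*(1/2)/8$.

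Delete the special points. This changes the configuration with probability $o(1)$. So, with probability at least $1/2-o(1)$, the remaining configuration has $\bar u<m+c_1d$ and has $\tilde u\in\mathcal I$ during half of the packet. On that event, restoring one or more special points lowers $\bar u$ by at least $2c_1d$. By independence,
$$\Pr[\bar u<m-c_1d\mid\mathcal F]\ge\rho/40$$
for large $D$.

A rate at most $m-c_1d$ loses at least $c_1d$ per slot in expectation. A higher rate loses at least $Z_{\min}\rho/40$. Losses on the other packets are nonnegative, so we have proved the following.

**Theorem 4.** *If $Z$ is positive, affine and strictly decreasing, and $0<a<J_{\max}$ is fixed, then $Z(a)-V_D(a)=\Theta\big((\ln D)^{-1/3}\big)$.*

## VII. Conclusion

Against a jammer that observes neither packets nor feedback, secret packet lengths and ordinary acknowledgments remove the benefit of randomization as $D\to\infty$. The jammer can delay this by spreading its fluctuations over all time scales, so the convergence is only logarithmic. We found the exact leading constants for the threshold and, when $Z''>0$, for the throughput.

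These results are asymptotic. The nested schedule needs a very large $D$ and is not offered as a practical protocol. The value for a given $D>1$, and the leading constant in Theorem 4, remain open.

## Appendix A: The Pulse Inequality

Replacing $w$ by $w/x$, we may take $x=1$. Decreasing rearrangement preserves $\int w^2$ and does not decrease $W$, so assume that $w$ is nonincreasing. Then $W(\tau)/\tau$ is nonincreasing and tends to zero.

If this ratio never exceeds 1, there is nothing to prove. Otherwise it exceeds 1 exactly on an interval $(0,\tau_0)$, with $W(\tau_0)=\tau_0$. Rescaling time multiplies both sides of (4) by the same factor, so take $\tau_0=1$.

Let $\lambda=\ln(1/W)\ge0$ on $(0,1)$. The left side of (4) equals $1-\int_0^1\lambda$. By the arithmetic-geometric mean inequality and the substitution $y=W(\tau)$,
$$\int_0^1\Big(\lambda+\frac{w^2}\pi\Big)d\tau\ge\frac2{\sqrt\pi}\int_0^1w\sqrt\lambda\,d\tau=\frac2{\sqrt\pi}\int_0^1\sqrt{\ln(1/y)}\,dy=1 .$$
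This proves (4).

For (5), substitute $\tau=\mathrm{erfc}(y)$. Uniform measure on $(0,1)$ becomes the density $\frac2{\sqrt\pi}\exp(-y^2)$ on $(0,\infty)$, whose second moment is $1/2$. Also $w_*=\sqrt\pi\,y$ and $W_*=\exp(-y^2)$. The remaining claims follow, using $\int_0^1\ln(1/\tau)\,d\tau=1$. ∎

## Appendix B: The Loss in One Frame

Assume throughout that the estimates are accurate, and let $\omega=\max v_i-\min v_i$. Strong convexity gives $\mathcal E\ge\kappa_0\omega^2/(2\Lambda)$. Since $\Lambda$ and $L\delta^2$ are constants, any term $o(\omega^2/\delta^2)$ is $o(L\mathcal E)$.

*Delivered packets.* The loss per unit is at most $\omega+\gamma$ plus the margin subtracted from $\hat v_1$. We have
$$\omega+\gamma\le2\gamma+\omega^2/\gamma=o(\delta)+o(L\mathcal E).$$
With calm estimates the margin is $(1+\varepsilon)\delta$. Otherwise it is $\delta^{3/4}$, and there are two cases:

- If $\omega>\gamma$, then $\delta^{3/4}\le\delta^{1/4}\omega^2/\delta^2=o(L\mathcal E)$.
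- If $\omega\le\gamma$, calmness can fail only through $|\hat v_1-z|>\delta^{1/4}$. Then $\Psi(\bar v)\ge\kappa_0\delta^{1/2}/4$, so $\delta^{3/4}=o(1)\Psi(\bar v)$.

*Lost packets when $\omega\ge\delta^{3/4}/2$.* The loss per unit is at most $Z_{\max}\le4Z_{\max}\omega^2/\delta^{3/2}=o(L\mathcal E)$.

*Lost packets when $\omega<\delta^{3/4}/2$.* A packet can now be lost only if its estimates are calm, so suppose that accurate calm estimates can occur in this frame. Then every $v_i=z+o(1)$. A lost packet costs $(z+o(1))q$, and
$$\Lambda\mathcal E\ge(\kappa-o(1))\sum_i(v_i-\bar v)^2.\tag{12}$$

Let $i_0$ be the largest index such that $|v_i-v_1|\le5\gamma$ for all $i\le i_0$. Calmness implies $kB\le s\le i_0$. Put $v_*=v_1-5\gamma$ and
$$w_i=(v_*-v_{i_0+i})_+,\qquad1\le i\le\min(B,\Lambda-i_0).$$
Let $w$ equal $w_i$ on $(i-1,i]$ and zero elsewhere, with primitive $W$.

With $\tau=s+q-i_0\le q$, the packet's average supported rate is at least $v_*-W(\tau)/q$. Its rate is at most $v_*-x$, where $x=(1+\varepsilon)\delta-6\gamma$. Loss therefore requires $1\le\tau\le q$ and $W(\tau)>xq$. Consequently,
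$$\mathbb E[q\,\mathbf 1_{\rm lost}]\le\frac cS\sum_{q=k}^B\frac1q\,\#\{1\le\tau\le q:W(\tau)>xq\}.$$

Assign to each counted pair the square $[\tau,\tau+1)\times[q+1,q+2)$. These squares are disjoint. Every point $(\tau',q')$ of such a square satisfies
$$\tau'<q'<(1+2/k)\frac{W(\tau')}x,\qquad\frac1q\le\frac{1+2/k}{q'}.$$
Integrating first in $q'$ and applying Lemma 1 gives
$$\mathbb E[q\,\mathbf 1_{\rm lost}]\le\frac cS\,(1+2/k)^3\,\frac{\sum w_i^2}{\pi x^2}.\tag{13}$$

Next we show that
$$\sum w_i^2\le(1+1/k)\sum_i(v_i-\bar v)^2.\tag{14}$$
Let $y=(v_*-\bar v)_+$. Then $w_i\le y+|v_{i_0+i}-\bar v|$, so
$$w_i^2\le(1+k)y^2+(1+1/k)(v_{i_0+i}-\bar v)^2 .$$
There are at most $B$ such terms. The first $kB$ units have $v_i\ge v_*$, so they contribute at least $kBy^2$ to $\sum(v_i-\bar v)^2$. They are distinct from the units $i_0+i$, and (14) follows.

Finally, combine (12)–(14) with $c=\bar q/Q$, $x\sim(1+\varepsilon)\delta$ and $z/(\pi\kappa\delta^2)=L$. The expected loss from these packets is at most
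$$(1+o(1))\,\bar q\;\frac{(1+2/k)^4\Lambda}{(1+\varepsilon)^2SQ}\;L\mathcal E .$$
The strict inequality (9) leaves room for the $o(L\mathcal E)$ terms above, and (10) follows. ∎
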